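\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Om}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cphi}{\mathring{\varphi}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp error rates for tracking-type shape optimization with missing Dirichlet data: a mirror criterion for annular observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An obstacle is identified by minimizing a tracking functional for the Poisson equation, while a part of size $\delta$ of the outer Dirichlet datum is missing. The true obstacle is assumed to be smooth and interior to an admissible class bounded in $W^{m,\infty}$, $m\ge3$, the source to be smooth and nonnegative, and the state to be positive around the admissible obstacles. In every dimension $d\ge2$ and for every small perturbation of the data, the Hausdorff error of each global minimizer is shown to be comparable to a quantity defined by a linear problem. This quantity is evaluated for observations on a spherical shell around the obstacle. Without measurement noise, the worst-case error is of exact order $\delta$, $\delta^{m/(m+1)}$ or $|\log\delta|^{-m}$, according to whether a mirror image of the exterior of the hold-all domain lies inside the obstacle, touches its boundary from within, or protrudes from it. The results hold for no-regret and low-regret shapes, for every regret parameter, when the reference shape is a nominal optimum. A projected cost is given for which the rate $\delta$ holds without the mirror condition.
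\end{abstract}

\section{Introduction}

This work asks how far an optimal shape moves when the boundary datum in the state equation is not the correct one. The question motivates the regret formulations of shape optimization proposed by Kunisch and Simon \cite{KS}, who studied it numerically. Obstacle identification is severely ill-posed, so one expects a logarithmic answer. We show that this expectation is right only on one side of a sharp geometric threshold. On the other side the error depends linearly on the missing datum.

Let $D\subset\R^d$, $d\ge2$, be a hold-all domain with boundary $\Sigma$, and let $S_0\Subset D$. Let $\Om$ be a set of deformation fields that is bounded in $W^{m,\infty}(D;\R^d)$ for an integer $m\ge3$. In \cite{KS}, $m=3$. We write $S(\varphi)=(I+\varphi)(S_0)$, $\Gamma(\varphi)=\partial S(\varphi)$ and $\Omega(\varphi)=D\setminus\overline{S(\varphi)}$. The state $u=u(\varphi,g)$ and the cost are given by
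\begin{gather*}
-\Delta u=f\ \text{ in }\Omega(\varphi),\qquad u=0\ \text{ on }\Gamma(\varphi),\qquad u=g_r+g\ \text{ on }\Sigma,\\
J(\varphi,g)=\frac12\int_\omega|u(\varphi,g)-u_d|^2\,dx .
\end{gather*}
Here $g_r$ is known, and the missing part $g$ belongs to $\Q_\delta=\{g\in H^{1/2}(\Sigma):|g|\le\delta\}$. The profile $u_d$ is a measurement generated by a true deformation $\varphi^\dagger$:
\begin{equation}\label{data}
u_d=u(\varphi^\dagger,g_\delta)|_\omega+\xi,\qquad g_\delta\in\Q_\delta,\quad\|\xi\|_{L^2(\omega)}\le\eta .
\end{equation}
The sets $S$, $\Gamma$, $\Omega$ without argument are those of $\varphi^\dagger$.

\subsection{Reduction to the nominal problem and main results}

Let $J_1$ be the linearization of $J$ in $g$ at $g=0$. Given a reference field $\cphi$, the low-regret ($\varepsilon>0$) and no-regret ($\varepsilon=0$) problems of \cite{KS} consist in minimizing
\[
J_\varepsilon(\varphi)=\sup_{g\in\Q_\delta}\Big[J_1(\varphi,g)-J_1(\cphi,g)-\frac\varepsilon2\|g\|_{L^2(\Sigma)}^2\Big]
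\]
over $\Om$. As in \cite[Section 5.2]{KS}, we take for $\cphi$ a minimizer of $J(\cdot,0)$. Testing with $g=0$ gives
\[
J_\varepsilon(\varphi)\ge J(\varphi,0)-J(\cphi,0)\ge0=J_\varepsilon(\cphi).
\]
Hence $\cphi$ minimizes $J_\varepsilon$, and every minimizer of $J_\varepsilon$ minimizes $J(\cdot,0)$. The same holds with $J$ in place of $J_1$. In particular, the dependence of the tracking cost on $\varepsilon$ seen in \cite[Section 5.3]{KS} is not a property of global minimizers. For every $\varepsilon\ge0$, the accuracy of the method is therefore
\[
\err(\delta,\eta)=\sup\big\{d_H(\Gamma(\varphi),\Gamma):\ u_d\text{ satisfies \eqref{data}, and }\varphi\text{ minimizes }J(\cdot,0)\text{ over }\Om\big\},
\]
where $d_H$ is the Hausdorff distance.

All our results require Assumption~\ref{A}. Briefly, $\Gamma$ is smooth, $\varphi^\dagger$ is interior to $\Om$, $f\ge0$ is smooth, and the state is positive around the admissible obstacles. Theorem~\ref{T1} determines, up to constants, the error of every minimizer for every small perturbation of the data. It needs no special form of $\omega$.

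Theorem~\ref{T2} evaluates this error when $\omega=\{r_1<|x|<r_2\}$ surrounds the admissible obstacles and $D$ is any smooth domain containing $\{|x|\le r_2\}$. Define the \emph{mirror set}
\begin{equation}\label{mirror}
M=\{0\}\cup\bigcup_{j\ge0}q^j\,\iota(\R^d\setminus D),\qquad\iota(x)=\frac{r_1^2x}{|x|^2},\quad q=\frac{r_1^2}{r_2^2}.
\end{equation}
If $D$ is star-shaped about $0$, only $j=0$ matters. If $D$ is the ball of radius $R$ about $0$, then $M$ is the closed ball of radius $r_1^2/R$. We prove that, for small $\delta$ and $\eta$,
\[
\err(\delta,\eta)\asymp|\log\eta|^{-m}+
\begin{cases}
\delta&\text{if }M\subset S,\\
\delta^{m/(m+1)}&\text{if }M\subset\overline S\text{ and }M\cap\Gamma\ne\emptyset,\\
|\log\delta|^{-m}&\text{if }M\not\subset\overline S.
\end{cases}
\]
The reason is that least squares interprets an error on $\Sigma$ as the field of sources located in $M$. These sources do little harm as long as the obstacle covers them. Theorem~\ref{T3} shows that one fixed projection of the residual removes them whenever $\omega$ encloses the admissible obstacles.

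\subsection{Related literature and novelty}

The regret criterion is due to Savage \cite{Sav}. It was brought to distributed systems by Lions \cite{Lio}; see also \cite{NOV}. For shapes, \cite{KS} proves existence, convergence as $\varepsilon\to0$ and a gradient formula, but no error estimate. Other approaches reconstruct or compensate for the unknown part of the model, see e.g.\ \cite{CDG,DHSS,HMS}. Our lower bounds concern the minimizers described above and do not apply to those methods.

The closest quantitative results are the logarithmic stability estimates for unknown boundaries of Alessandrini, Beretta, Rosset and Vessella \cite{ABRV}, and the instability examples of Di Cristo and Rondi \cite{DR}, which build on Mandache's method \cite{Man}. They describe the worst pair of shapes. They do not say what a given perturbation does to a minimizer, and for missing data they yield only a logarithmic upper bound. Two-sided error bounds in terms of approximate source conditions are known for linear problems \cite{FHM}, and our quantity $\Theta$ is in that spirit. We know of no earlier formula of this kind for the nonlinear obstacle problem, nor of an earlier appearance of the threshold above.

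Several ingredients are classical. Lemma~\ref{Lsweep} is a quantitative form of pole pushing with matched moments, as used in Runge's and Vitushkin's approximation schemes; compare \cite{RS}. The mirror set reflects the continuation of biharmonic functions across spheres \cite{Duf}. Critical radii caused by image sources also occur in anomalous localized resonance \cite{MiNi}. The projection in Theorem~\ref{T3} follows the idea of Lions' sentinels \cite{Sen} and of variable projection \cite{GP}.

Section~\ref{S2} contains the assumptions and a stability estimate with the exact exponent. Section~\ref{S3} proves the error formula, and Section~\ref{S4} the mirror criterion. Other observation regions and the projected cost are treated in Section~\ref{S5}, and Section~\ref{S6} concludes.

\section{Stability analysis}\label{S2}

The following hypotheses are in force throughout. We put $u_\varphi=u(\varphi,0)$ and $u^\dagger=u_{\varphi^\dagger}$.

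\begin{assumption}\label{A}
\begin{itemize}
\item[i.] $D$ is a bounded $C^\infty$ domain, $S_0\Subset D$ is a nonempty open set of class $C^{m-1,1}$, and $D\setminus\overline{S_0}$ is connected. The set $\Om$ is bounded in $W^{m,\infty}(D;\R^d)$ and closed under uniform convergence. Its elements satisfy $\varphi=0$ and $\nabla\varphi=0$ on $\Sigma$, and $\sup_{\varphi\in\Om}\|\nabla\varphi\|_\infty<1$ in the operator norm.
\item[ii.] All $S(\varphi)$ lie in a compact subset $N_0$ of a smooth domain $N\Subset D$ such that $D\setminus\overline N$ is connected. The set $\omega\Subset D\setminus\overline N$ is open and nonempty.
\item[iii.] $\Gamma$ is of class $C^\infty$, and $\varphi^\dagger+\psi\in\Om$ for all $\psi$ with compact support in $D$ and sufficiently small $W^{m,\infty}$ norm.
\item[iv.] $0\le f\in C^\infty(\overline D)$, $g_r\in H^{1/2}(\Sigma)$, and $u^\dagger>0$ on $\partial N$.
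\end{itemize}
\end{assumption}

The last inequality is automatic if $g_r\ge0$ and $(f,g_r)\ne0$. By Hopf's lemma $\partial_\nu u^\dagger>0$ on $\Gamma$, where $\nu$ points out of $S$. Positive constants $c,C$, the constants implied by $\asymp$, and all smallness thresholds depend only on the objects in Assumption~\ref{A}.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\omega)$. The fundamental solution of $-\Delta$ is $\Phi$. The Dirichlet Green operator of $D$ and its kernel are both denoted by $G$, and $G_x=G(\cdot,x)$. For $E\in L^2(\omega)$ we introduce the adjoint state on $D$ and a seminorm,
\[
w[E]=G(1_\omega E),\qquad|E|_*=\sup_N|w[E]|\le C\|E\|.
\]
The signed distance to $\Gamma$, positive in $\Omega$, is $\sigma$. Near $\Gamma$ we use normal coordinates $x=p+s\nu(p)$, $p\in\Gamma$. For small $t\ge0$ the set $\Omega_t=\{x\in D:\sigma>t\}$ is connected. We let $\Z_t$ be the space of bounded harmonic functions on $\Omega_t$ that vanish on $\Sigma$, with the supremum norm $\|\cdot\|_\infty$, and $\Z=\Z_0$.

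Finally, $\ell(s)=(\log(2+1/s))^{-m}$ and $\ell(0)=0$. This function is increasing. For fixed $c,C,\gamma>0$ and small $t$ it satisfies
\[
\ell(Cs^\gamma)\asymp\ell(s),\qquad\ell(s+s')\asymp\ell(s)+\ell(s'),\qquad\ell(Ce^{-c/t})\asymp t^m,
\]
and $\ell(s)\le t^m$ implies $s\le2e^{-1/t}$.

\subsection{Estimates for harmonic functions}

We recall the propagation of smallness \cite[Section 5]{ARRV}. If $O$ is a bounded connected open set, $O_0\subset O$ is open and nonempty, and $K\subset O$ is compact, then there are $C$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{P}
\sup_K|v|\le C\|v\|_{L^2(O_0)}^\gamma\big(\sup_O|v|\big)^{1-\gamma}\qquad\text{for all }v\text{ harmonic in }O.
\end{equation}
Next, let $N_1\subset N$ be a fixed compact set, and let $v$ be harmonic in $D\setminus N_1$ and vanish on $\Sigma$. Take a cut-off $\chi$ that is $0$ near $N_1$ and $1$ near $D\setminus N$. Then $\chi v=-G\Delta(\chi v)$, and interior estimates give
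\begin{equation}\label{pair}
|\langle E,v\rangle|=\Big|\int_Nw[E]\,\Delta(\chi v)\,dx\Big|\le C|E|_*\sup_{D\setminus N_1}|v|.
\end{equation}
Lastly, let $v=\sum v_k$ be the expansion of a harmonic function into homogeneous harmonic polynomials about a point $x_*$. The standard bound for zonal harmonics gives
\begin{equation}\label{hom}
\sup_{B(x_*,s)}|v_k|\le C(k+1)^d(s/s')^k\sup_{B(x_*,s')}|v|.
\end{equation}

\begin{lemma}\label{LJ}
Let $B=B(x_*,\varrho)\subset D$ and $B^\tau=\overline{B(x_*,\varrho-\tau)}$. There are operators $T_nv=\sum_{k\le dn}\lambda_{nk}v_k$, $n\ge1$, with $|\lambda_{nk}|\le1$, such that for $v$ harmonic in $B$ and $0<\tau\le\varrho/2$,
\[
\sup_{B^\tau}|T_nv|\le\sup_{B^\tau}|v|,\qquad
\sup_{B^\tau}|T_nv-v|\le\frac C{n\tau}\sup_{B^{\tau/2}}|v|,\qquad
\sup_B|T_nv|\le C^n\sup_{B^{\varrho/2}}|v|.
\]
\end{lemma}

\begin{proof}
On each sphere about $x_*$, convolve $v$ with the Jackson kernel. This is the probability density proportional to $(\sin(n\phi/2)/\sin(\phi/2))^{2d}$, where $\phi$ is the angle between two directions. It is a polynomial of degree at most $dn$ in $\cos\phi$, and the mean of $\phi$ is at most $C/n$. The Funk--Hecke formula \cite[Chapter 1]{DX} gives the form of $T_n$. The first bound holds because $T_n$ is an average. The second follows from the interior gradient estimate, and the third from \eqref{hom}.
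\end{proof}

\begin{lemma}\label{LB}
Let $A,L\ge0$. There is $C=C(d,A,L)$ such that for every harmonic polynomial $p$ of degree at most $n$, $n\ge1$, every unit vector $\theta_0$ and $0\le s\le A/n$,
\[
|p(e^s\theta_0)|\le C\max_{|x|\le1}|p(x)|\,(1+n|x-\theta_0|)^{-L}.
\]
\end{lemma}

\begin{proof}
For $F$ on the unit sphere put $[F]=\max_\theta|F(\theta)|(1+n|\theta-\theta_0|)^{-L}$. Let $\psi$ be a Schwartz function on $\R$ with $\hat\psi=1$ on $[-1,1]$. A trigonometric polynomial $T$ of degree at most $n$ satisfies
\[
|T''(0)|=\Big|n^3\int_\R T(-\phi)\psi''(n\phi)\,d\phi\Big|\le Cn^2\sup_{\phi\in\R}|T(\phi)|(1+n|\phi|)^{-L}.
\]
The spherical Laplacian $\Delta_\theta$ at a point is a sum of $d-1$ second derivatives along great circles. Hence $[\Delta_\theta F]\le Cn^2[F]$ for spherical polynomials of degree at most $n$.

Let $\lambda=(d-2)/2$ and $F_s(\theta)=e^{\lambda s}p(e^s\theta)$. The operator $\lambda^2-\Delta_\theta$ acts as $(k+\lambda)^2$ on spherical harmonics of degree $k$. Therefore
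\[
F_s+F_{-s}=2\sum_{j\ge0}\frac{s^{2j}}{(2j)!}(\lambda^2-\Delta_\theta)^jF_0 .
\]
It follows that $|F_s(\theta_0)|\le|F_{-s}(\theta_0)|+2\cosh(Cns)[F_0]$, which implies the claim.
\end{proof}

\subsection{Stability of the shape}

Applying the maximum principle to $u_\varphi$ minus the solution without obstacle shows that
\begin{equation}\label{unif}
|u_{\varphi_1}-u_{\varphi_2}|\le C\quad\text{in }D\setminus N_0\qquad\text{for all }\varphi_1,\varphi_2\in\Om .
\end{equation}

\begin{lemma}\label{Lloc}
The set $\{u_\varphi|_\omega:\varphi\in\Om\}$ is compact in $L^2(\omega)$, so $J(\cdot,0)$ has minimizers. If $\|u_\varphi-u^\dagger\|$ is small, then $\Gamma(\varphi)$ is a graph $s=\zeta_\varphi(p)$ over $\Gamma$ with $\|\zeta_\varphi\|_{W^{m,\infty}}\le C$, and $c\le\partial_su_\varphi\le C$ for $\zeta_\varphi\le s\le c$. Moreover $d_H(\Gamma(\varphi),\Gamma)=\|\zeta_\varphi\|_\infty\to0$ as $\|u_\varphi-u^\dagger\|\to0$.
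\end{lemma}

\begin{proof}
Every sequence $(\varphi_j)\subset\Om$ has a subsequence converging in $C^2(\overline D)$ to some $\varphi\in\Om$. The functions $u_{\varphi_j}\circ(I+\varphi_j)$ solve uniformly elliptic problems on $D\setminus\overline{S_0}$ whose coefficients converge in $C^1$. By energy and $C^{1,\alpha}$ estimates they converge to $u_\varphi\circ(I+\varphi)$ in $H^1$, and in $C^1$ away from $\Sigma$, up to $\partial S_0$. This proves compactness.

Suppose in addition that $\|u_{\varphi_j}-u^\dagger\|\to0$. By unique continuation, $u_\varphi=u^\dagger$ on the component $O$ of $\Omega\cap\Omega(\varphi)$ that contains $D\setminus N$. Both states are then positive on $\partial N$, and hence in $N$ outside their closed obstacles. A point of $\partial O\cap D$ lies on $\Gamma$ or on $\Gamma(\varphi)$. Both states vanish there, so it belongs to neither $\Omega$ nor $\Omega(\varphi)$. By connectedness, $\Omega=O=\Omega(\varphi)$.

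Let $\pi$ be the nearest point projection onto $\Gamma$. The maps $\pi\circ(I+\varphi_j):\partial S_0\to\Gamma$ are bounded in $W^{m,\infty}$ and converge in $C^1$ to a diffeomorphism. For large $j$ they thus have inverses bounded in $W^{m,\infty}$. Composing these with $\sigma\circ(I+\varphi_j)$ gives $\zeta_{\varphi_j}$, which is bounded in $W^{m,\infty}$ and tends to zero uniformly. The bounds on $\partial_su_{\varphi_j}$ follow from the $C^1$ convergence and $\partial_\nu u^\dagger>0$. Since the sequence was arbitrary, the lemma follows by contradiction.
\end{proof}

For two such fields, the bound on $\partial_su$ and the maximum principle give
\begin{equation}\label{lip}
|u_{\varphi_1}-u_{\varphi_2}|\le C_1\|\zeta_{\varphi_1}-\zeta_{\varphi_2}\|_\infty\quad\text{in }\Omega(\varphi_1)\cap\Omega(\varphi_2).
\end{equation}
The converse estimate is of the type proved in \cite{ABRV}. We include a proof because the exact exponent is needed.

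\begin{proposition}\label{Pstab}
If $\|u_{\varphi_i}-u^\dagger\|$ is small for $i=1,2$, then $\|\zeta_{\varphi_1}-\zeta_{\varphi_2}\|_\infty\le C\ell(\|u_{\varphi_1}-u_{\varphi_2}\|)$.
\end{proposition}

\begin{proof}
Put $v=u_{\varphi_1}-u_{\varphi_2}$, $O=\Omega(\varphi_1)\cap\Omega(\varphi_2)$, $\zeta=\zeta_{\varphi_2}-\zeta_{\varphi_1}$ and $a=t^m=\|\zeta\|_\infty$. We may assume that $\zeta(p)=a>0$ for some $p$. Let $x_0$ be the point of $\Gamma(\varphi_2)$ above $p$. Interpolation gives $|\nabla\zeta|\le Ca^{1-1/m}=Ca/t$. Hence $\zeta\ge a/2$ within distance $ct$ of $p$, and by Lemma~\ref{Lloc} there are $c_1,c_2>0$ with $v\ge c_2a$ on $\partial O\cap B(x_0,c_1t)$. By \eqref{lip}, $|v|\le C_1a$ in $O$.

The surface $\Gamma(\varphi_2)$ has touching balls of a fixed small radius $\varrho_0$ on both sides. Take the ball of radius $c_1t/4$ in $S(\varphi_2)$ that touches at $x_0$. Let $b$ be the radial harmonic function that is $0$ on its boundary and $1$ at twice its radius. Then $b\ge0$ in $O$, $b\ge1$ on $\partial B(x_0,c_1t)$, and $b(x)\le C|x-x_0|/t$ in $O$. By comparison, $v\ge c_2a-Cab$ in $O\cap B(x_0,c_1t)$. Thus
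\[
v(x_1)\ge c_2a/2\qquad\text{at }x_1=x_0+2\tau\nu_2,\quad\tau=c_3t,
\]
where $\nu_2$ is the outer normal of $S(\varphi_2)$ at $x_0$ and $c_3$ is small.

The set $S(\varphi_1)$ lies within distance $a$ of $S(\varphi_2)$, so $B=B(x_0+\varrho_0\nu_2,\varrho_0-a)\subset O$. Since $a\le\tau$, we have $x_1\in B^\tau$. We may assume $\|\zeta_{\varphi_i}\|_\infty\le\varrho_0/8$. The concentric ball of half the radius then lies in $\overline N\cap\{\sigma\ge\varrho_0/4\}$, where $|v|\le C\|v\|^\gamma$ by \eqref{P} in $\Omega_{\varrho_0/8}$. Lemma~\ref{LJ} yields
\[
c_2a/2\le\frac{Ca}{nt}+C^n\|v\|^\gamma .
\]
With $n=\lceil A/t\rceil$ and $A$ large, we get $\|v\|\ge e^{-C/t}$. Hence $\ell(\|v\|)\ge ca$.
\end{proof}

\section{From harmonic functions to optimal shapes}\label{S3}

A linearization of $\varphi\mapsto u_\varphi$ has an algebraically small remainder, which Proposition~\ref{Pstab} would turn into a logarithmic error. We therefore construct admissible shapes that produce a prescribed harmonic perturbation with an \emph{exponentially} small remainder, although $\Gamma$ need not be analytic.

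\subsection{Construction of competitors}

\begin{lemma}\label{Lsweep}
Let $t>0$ be small and let $\mu\in L^\infty(D)$ be supported in $\{|\sigma|\le3t\}$. There is $\mu'\in L^\infty(D)$, supported in $\{\sigma\le-3t\}$, such that
\[
\sup_D|G(\mu'-\mu)|\le Ct^2\|\mu\|_\infty,\qquad\sup_\omega|G(\mu'-\mu)|\le Ce^{-c/t}\|\mu\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $r>0$ such that $\{|\sigma|\le8r\}$ is a tubular neighborhood of $\Gamma$ contained in $N$. Let $10t\le r$, $n=\lceil1/t\rceil$ and $L=2d+1$. For $|\sigma(y)|\le3t$ put $y'=y-(r+7t)\nabla\sigma(y)$. The closed ball of radius $r$ about $y'$ lies in $\{\sigma\le-4t\}$ and has distance $7t$ from $y$.

By Lemma~\ref{LB} and the Hahn--Banach and Riesz theorems, this ball carries a signed measure that represents $p\mapsto p(y)$ on harmonic polynomials of degree at most $n$, and whose total variation with the weight $(1+|x-y|/t)^L$ is at most $C$. Convolve it with a radial mollifier of radius $t$. By the mean value property we obtain a function $\kappa_y$, supported in $\overline{B(y',r+t)}\subset\{\sigma\le-3t\}$, such that for those polynomials
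\begin{equation}\label{kappa}
\int p\,\kappa_y\,dx=p(y),\qquad|\kappa_y(x)|\le Ct^{-d}(1+|x-y|/t)^{-L}.
\end{equation}
All pairs $(y,y')$ are congruent. We may therefore average one kernel over the isometries fixing $y$ and $y'$ and move it rigidly. Then $\kappa_y$ depends continuously on $y$, and we set $\mu'=\int\kappa_y\,\mu(y)\,dy$.

If $v$ is harmonic in $N\supset B(y',4r)$, then by \eqref{hom} it differs on $B(y',2r)$ from its Taylor polynomial of degree $n$ by at most $Ce^{-c/t}\sup_N|v|$. Hence
\[
\Big|\int v\,\kappa_y\,dx-v(y)\Big|\le Ce^{-c/t}\sup_N|v| .
\]
Taking $v=G_x$ with $x\in\omega$ proves the second estimate. Taking $v=G_x-\Phi(x-\cdot)$, which is bounded on $N$ uniformly in $x\in D$, reduces the first estimate to the kernel $\Phi$.

We claim that
\begin{equation}\label{decay}
|\Phi*\kappa_y(x)-\Phi(x-y)|\le C\min\{t|x-y|^{1-d},\ t^2|x-y|^{-d}\}.
\end{equation}
By \eqref{kappa}, $\kappa_y$ has mass $1$ and barycenter $y$. After translation and scaling we may take $y=0$ and $t=1$. For $|x|\le1$ the claim follows from $|\Phi*\kappa_0|\le C$. For $|x|>1$, subtract from $x'\mapsto\Phi(x-x')$ its affine Taylor polynomial at $0$. The remainder is at most $C|x'|^2|x|^{-d}$ for $|x'|\le|x|/2$, and the second moment of $|\kappa_0|$ is bounded. The region $|x'|>|x|/2$ contributes at most $C|x|^{d+1-L}=C|x|^{-d}$. This proves \eqref{decay}.

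For $s\ge t$, the set $\{|\sigma|\le3t\}\cap B(x,s)$ has volume at most $Cts^{d-1}$. The integral of \eqref{decay} over $\{|\sigma(y)|\le3t\}$ is therefore at most
\[
Ct^2+C\sum_{j\ge0}t^2(2^jt)^{-d}\,t\,(2^jt)^{d-1}\le Ct^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{Preal}
There is $\alpha\in(0,1)$ such that the following holds for small $t>0$ and $z\in\Z_t$.
\begin{itemize}
\item[i.] There is $z'\in\Z$ with $\|z'\|_\infty\le C\|z\|_\infty$ and $\|z'-z\|\le Ce^{-c/t}\|z\|_\infty$.
\item[ii.] If $\|z\|_\infty\le\alpha t^m$, there is $\varphi\in\Om$ with $\|\zeta_\varphi\|_\infty\le Ct^m$ and $\|u_\varphi-u^\dagger-z\|\le Ce^{-c/t}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\chi$ be a fixed smooth function of $\sigma/t$, equal to $0$ for $\sigma\le2t$ and to $1$ for $\sigma\ge3t$. Then $\mu_1=-\Delta(\chi z)$ is supported in $\{2t\le\sigma\le3t\}$, and $|\mu_1|\le Ct^{-2}\|z\|_\infty$. By Lemma~\ref{Lsweep}, $z'=\chi z+G(\mu_1'-\mu_1)$ satisfies (i).

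For (ii), extend $u^\dagger$ smoothly into $S$ and call the extension $\bar u$. The function $\rho=-\Delta\bar u-f$ is smooth and vanishes in $\Omega$. Hence its derivatives up to order $m$ are $O(t^m)$ in $\{|\sigma|\le3t\}$. Apply Lemma~\ref{Lsweep} to $\mu=\mu_1+\rho1_{\{\sigma>-3t\}}$ and put $Z=\chi z+G(\mu'-\mu)$. Then $Z=0$ on $\Sigma$ and
\[
\Delta Z=\rho\ \text{ in }\{\sigma>-3t\},\qquad|Z|\le C(\alpha+t)t^m\ \text{ in }D,\qquad\|Z-z\|\le Ce^{-c/t}.
\]
Interior estimates on balls of radius $t$ give $|\nabla^kZ|\le C(\alpha+t)t^{m-k}$ in $\{|\sigma|\le t\}$ for $k\le m$. These constants do not depend on $\alpha$.

Near $\Gamma$ we have $\bar u=s\,b(p,s)$ with $b$ smooth and positive. The equation $\bar u+Z=0$ reads $s=-(Z/b)(p,s)$. For $|s|\le t$ its right-hand side is $O(t^m)$ and has $C^m$ norm at most $C(\alpha+t)$. For small $\alpha$ and $t$, the contraction principle and implicit differentiation give a solution $s=\zeta(p)$ with $\|\zeta\|_\infty\le Ct^m$ and $\|\zeta\|_{C^m}\le C(\alpha+t)$.

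Extend $\zeta\nu$ constantly along normals, and multiply it by a fixed cut-off to obtain a field $X$. By Assumption~\ref{A}(iii), $\varphi=\varphi^\dagger+X\circ(I+\varphi^\dagger)$ belongs to $\Om$ if $\alpha$ and $t$ are small. Its boundary $\Gamma(\varphi)$ is the graph of $\zeta$. The function $\bar u+Z$ solves the state equation on $\Omega(\varphi)$, so it equals $u_\varphi$.
\end{proof}

\subsection{The error formula}

For $E\in L^2(\omega)$ define
\[
\Theta(E)=\inf_{z\in\Z}\big\{\|z\|_\infty+\ell(|z-E|_*)\big\}.
\]
This quantity involves only harmonic functions on the true domain. It satisfies $\Theta(E)\le C\ell(\|E\|)$ and $\Theta(E_1+E_2)\le C(\Theta(E_1)+\Theta(E_2))$.

\begin{theorem}\label{T1}
Suppose that Assumption~\ref{A} holds, and let $u_d=u^\dagger+E$ with $\|E\|$ sufficiently small. Then every minimizer $\varphi$ of $J(\cdot,0)$ over $\Om$ satisfies
\[
c\,\Theta(E)\le d_H(\Gamma(\varphi),\Gamma)\le C\,\Theta(E).
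\]
\end{theorem}

\begin{proof}
Comparison with $\varphi^\dagger$ gives $\|u_\varphi-u^\dagger\|\le2\|E\|$. Thus Lemma~\ref{Lloc} applies, and both $a=\|\zeta_\varphi\|_\infty$ and $\Theta(E)$ are small.

\emph{Upper bound.} Let $t$ be small with $\alpha t^m>\Theta(E)$. There is $z\in\Z$ with $\|z\|_\infty\le\alpha t^m$ and $|z-E|_*\le2e^{-1/t}$. Proposition~\ref{Preal}(ii) provides $\tilde\varphi\in\Om$ with
\[
\|\zeta_{\tilde\varphi}\|_\infty\le Ct^m,\qquad|u_{\tilde\varphi}-u_d|_*\le Ce^{-c/t}.
\]
Put $v=u_\varphi-u_{\tilde\varphi}$. Expanding $J(\varphi,0)\le J(\tilde\varphi,0)$ and using \eqref{pair} and \eqref{unif}, we obtain
\[
\|v\|^2\le2|\langle u_{\tilde\varphi}-u_d,v\rangle|\le Ce^{-c/t}.
\]
By Proposition~\ref{Pstab}, $\|\zeta_\varphi-\zeta_{\tilde\varphi}\|_\infty\le Ct^m$. Hence $a\le Ct^m$, and we let $\alpha t^m$ decrease to $\Theta(E)$.

\emph{Lower bound.} Let $t$ be small with $\alpha t^m>2C_1a$. Then $t\ge a$, and by \eqref{lip} the function $z=u_\varphi-u^\dagger$ belongs to $\Z_t$ with $\|z\|_\infty\le\alpha t^m/2$. Let $x$ range over a fixed ball $B'\Subset S$, so that $G_x$ is bounded in $\Z$. Take $s=\pm e^{-c/(2t)}$, with $c$ from Proposition~\ref{Preal}. Part (ii) of that proposition applies to $z+sG_x$, and the minimality of $\varphi$ gives
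\[
\|z-E\|\le\|z-E+sG_x\|+Ce^{-c/t}.
\]
Squaring and using both signs of $s$, we find
\[
|w[z-E](x)|=|\langle z-E,G_x\rangle|\le Ce^{-c/(2t)}\qquad\text{for }x\in B'.
\]
The function $w[z-E]$ is harmonic and bounded in a connected neighborhood of $\overline N$. Thus \eqref{P} gives $|z-E|_*\le Ce^{-c'/t}$. With $z'$ from Proposition~\ref{Preal}(i),
\[
\Theta(E)\le\|z'\|_\infty+\ell(|z'-E|_*)\le Ct^m .
\]
Letting $\alpha t^m$ decrease to $2C_1a$ concludes the proof.
\end{proof}

For $h\in\Q_1$, let $Hh$ be its harmonic extension to $D$. Let $Ph$ be the harmonic function in $\Omega$ equal to $h$ on $\Sigma$ and to $0$ on $\Gamma$. Both are bounded by $1$. The data \eqref{data} correspond to $E=\delta Ph+\xi$, where $g_\delta=\delta h$. We put
\[
\Theta_1(\delta)=\sup_{h\in\Q_1}\Theta(\delta Ph).
\]

\begin{corollary}\label{C1}
For small $\delta,\eta\ge0$ we have $\err(\delta,\eta)\asymp\Theta_1(\delta)+\ell(\eta)$ and $c\delta\le\Theta_1(\delta)\le C\ell(\delta)$.
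\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{T1} and the two properties of $\Theta$. Since $P1>0$, we have $|P1|_*>0$. Thus every $z\in\Z$ satisfies $\|z\|_\infty\ge c\delta$ or $|z-\delta P1|_*\ge c\delta$, and $\Theta_1(\delta)\ge c\delta$. It remains to find $\xi$ with $\|\xi\|\le\eta$ and $\Theta(\xi)\ge c\ell(\eta)$.

Fix $B(x_*,2\varrho)\Subset\Omega\cap N$ and $x_0$ with $|x_0-x_*|=\varrho$. Let $\xi=\eta G_{x_0}/\|G_{x_0}\|$, and suppose that $\Theta(\xi)<t^m$ with $t$ small. Then there is $z\in\Z$ with $\|z\|_\infty\le1$ such that $v=z-\xi$ satisfies $|v|_*\le2e^{-1/t}$. By \eqref{pair} with $E=v$, and by \eqref{P}, $|v|\le Ce^{-c/t}$ on $B(x_*,\varrho/2)$.

Expand about $x_*$ and evaluate the components of degree $k\ge1$ at $x_0$. That of $\Phi(\cdot-x_0)$ is at least $c/k$, as one sees on the segment from $x_*$ to $x_0$. The functions $z$ and $G_{x_0}-\Phi(\cdot-x_0)$ are bounded and harmonic in $B(x_*,2\varrho)$. Hence \eqref{hom} gives
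\[
c\eta/k\le Ck^d\big(2^{-k}+2^ke^{-c/t}\big).
\]
The choice $k=\lceil2|\log\eta|\rceil$ yields $1/t\le C|\log\eta|$, as required.
\end{proof}

\begin{remark}\label{Rref}
For an arbitrary reference field $\cphi\in\Om$ we have $|J_\varepsilon(\varphi)-J(\varphi,0)+J(\cphi,0)|\le C\delta$. A minimizer of $J_\varepsilon$ therefore satisfies $J(\varphi,0)\le C(\delta+\eta)$. By Proposition~\ref{Pstab} its error is at most $C\ell(\delta+\eta)$, uniformly in $\varepsilon\ge0$.
\end{remark}

\section{The mirror criterion}\label{S4}

Write $B_r=B(0,r)$. In this section we assume that
\begin{equation}\label{shell}
\omega=\{r_1<|x|<r_2\},\qquad\overline N\subset B_{r_1},\qquad\overline{B_{r_2}}\subset D.
\end{equation}
The set $M$ in \eqref{mirror} is a compact subset of $B_{r_1}$ and contains a neighborhood of $0$. The maps $\iota_j=q^j\iota$ are involutions, and a point $x\ne0$ lies outside $M$ if and only if $\iota_j(x)\in D$ for all $j\ge0$. We first determine the part of the residual that no change of the obstacle can remove.

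\begin{proposition}\label{Pmir}
For every $h\in\Q_1$ there is a function $U_h$, harmonic in $D\setminus M$ and equal to $h$ on $\Sigma$, with the following properties.
\begin{itemize}
\item[i.] $w[U_h]=0$ in $B_{r_1}$, and $|U_h(x)|\le C/\dist(x,M)$.
\item[ii.] For every $x_0\in\partial M$ there is $c>0$ such that, for each $x\notin M$ close to $x_0$, some $h\in\Q_1$ satisfies $|U_h(x)|\ge c/|x-x_0|$.
\end{itemize}
\end{proposition}

\begin{proof}
By scaling let $r_1=1$, so that $q=r_2^{-2}$.

\emph{Projection.} Let $\mathcal V$ consist of the harmonic functions in $D\setminus\overline{B_1}$ that vanish on $\Sigma$ and belong to $L^2(\omega)$. Interior estimates and the maximum principle give $\sup_{D\setminus B_s}|v|\le C_s\|v\|$ for $v\in\mathcal V$ and $s>1$. Thus $\mathcal V$ is a closed subspace of $L^2(\omega)$. Let $-v$ be the orthogonal projection of $Hh$ onto $\mathcal V$, and put $U_h=Hh+v$. Then $\|v\|\le C$. Since $G_x\in\mathcal V$ for $x\in B_1$, we have $w[U_h]=0$ in $B_1$.

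Expand in spherical harmonics on $\omega$:
\[
U_h(r\theta)=\sum_{k\ge0}r^ka_k(\theta)+\sum_{k\ge0}r^{2-d-k}b_k(\theta)=U^++U^-,
\]
with $\log r$ in the second sum when $d=2$ and $k=0$. By Green's representation on an intermediate sphere, $U^-$ is harmonic in $\{|x|>1\}$, and it is bounded with all derivatives on compact subsets of $\{|x|\ge r_2\}$, uniformly in $h$. The function $U^+=U_h-U^-$ is harmonic in $D$, and $U^+-Hh=-U^-$ on $\Sigma$. Schauder estimates give $\|U^+-Hh\|_{C^1(\overline D)}\le C$.

\emph{Reflection.} Let $V$ be the harmonic function in $D$ that equals $\Phi*(1_\omega U_h)$ on $\Sigma$. In the same way $\|V\|_{C^2(\overline D)}\le C$. The identity $w[U_h]=0$ says that $\Phi*(1_\omega U_h)=V$ in $B_1$. For $k\ge2$, the multipole expansion of $\Phi$ therefore gives
\[
(2k+d-2)V_k=\int_1^{r_2}s^{1-k}\big(s^ka_k+s^{2-d-k}b_k\big)\,ds=\frac{r_2^2-1}2\,a_k+\frac{1-r_2^{4-d}q^k}{2k+d-4}\,b_k
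\]
on the unit sphere. The function $\psi(r\theta)=\sum_{k\ge2}r^kb_k(\theta)$ is harmonic in $B_1$, and $|\psi|\le C$ in $B_{1/r_2}$. The last identity means that
\begin{equation}\label{fe}
\psi(y)-r_2^{4-d}\psi(qy)=F(y)\qquad\text{in }B_1,
\end{equation}
where $F$ is
\[
(2y\cdot\nabla+d-4)\Big[(2y\cdot\nabla+d-2)V-\frac{r_2^2-1}2U^+\Big]
\]
minus its affine Taylor polynomial at $0$. So $F$ is harmonic in $D$, and $F=-(r_2^2-1)\,y\cdot\nabla Hh+O(1)$ there.

Choose $j_0$ with $q^{j_0}D\subset B_{1/r_2}$. Iterating \eqref{fe} gives
\[
\psi(y)=\sum_{j<j_0}r_2^{(4-d)j}F(q^jy)+r_2^{(4-d)j_0}\psi(q^{j_0}y).
\]
The right-hand side is harmonic on $\{y:q^jy\in D\text{ for all }j\ge0\}$. Up to the terms with $k\le1$, we have $U^-(x)=|x|^{2-d}\psi(\iota(x))$. Hence $U_h$ extends harmonically to $D\setminus M$, and uniformly in $x$ and $h$,
\begin{equation}\label{rep}
U_h(x)=-(r_2^2-1)|x|^{2-d}\sum_{j<j_0}r_2^{(4-d)j}\,\iota_j(x)\cdot(\nabla Hh)(\iota_j(x))+O(1).
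\end{equation}

\emph{Estimates.} We have $|\nabla Hh|\le C/\dist(\cdot,\Sigma)$. Moreover $\iota_j(\Sigma)\subset M$, and $\iota_j$ is Lipschitz away from $0$. Thus $\dist(x,M)\le C\dist(\iota_j(x),\Sigma)$ for $j<j_0$, and (i) follows.

For (ii), all points $\iota_j(x_0)$ lie in $\overline D$, and one of them, say $\iota_i(x_0)$, lies on $\Sigma$. Let $s=|x-x_0|$, and let $y^*$ be the point at distance $s$ from $\iota_i(x_0)$ along the outer normal of $D$. For a suitable $c$, the functions $c\,s^{d-1}\partial_l\Phi(\cdot-y^*)$, $1\le l\le d$, are harmonic and bounded by $1$ on $\overline D$. We take one of them as $Hh$. Since $|\iota_i(x)-y^*|\le Cs$ and $|\nabla^2\Phi(y)y'|\ge c|y|^{-d}|y'|$, some $l$ makes the $i$th term in \eqref{rep} at least $c/s$ in modulus. The other points $\iota_j(x)$ stay away from $y^*$, so the other terms are bounded.
\end{proof}

\begin{theorem}\label{T2}
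Suppose that Assumption~\ref{A} and \eqref{shell} hold. For all sufficiently small $\delta,\eta\ge0$:
\begin{itemize}
\item[i.] if $M\subset S$, then $\err(\delta,\eta)\asymp\delta+\ell(\eta)$;
\item[ii.] if $M\subset\overline S$ and $M\cap\Gamma\ne\emptyset$, then $\err(\delta,\eta)\asymp\delta^{m/(m+1)}+\ell(\eta)$;
\item[iii.] if $M\not\subset\overline S$, then $\err(\delta,\eta)\asymp\ell(\delta)+\ell(\eta)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary~\ref{C1}, we need upper bounds for $\Theta_1(\delta)$ in (i) and (ii), and lower bounds in (ii) and (iii). Let $\delta>0$.

\emph{Upper bounds.} Let $M\subset\overline S$. The function $z=\delta(Ph-U_h)$ is harmonic in $\Omega$ and vanishes on $\Sigma$. It satisfies $|z-\delta Ph|_*=0$ and $|z|\le C\delta/\dist(\cdot,M)$. In case (i) this gives $\Theta_1(\delta)\le C\delta$. In case (ii), $z$ has norm at most $C\delta/t$ in $\Z_t$. With $t=\delta^{1/(m+1)}$, Proposition~\ref{Preal}(i) gives
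\[
\Theta_1(\delta)\le C(\delta/t+t^m)\le C\delta^{m/(m+1)}.
\]

\emph{Preparation of the lower bounds.} Let $\Omega'$ be the component of $\Omega\setminus M$ containing $\omega$. We fix a ball $B=B(x_*,\varrho)\subset\Omega'$ with a point $x_0\in\partial B\cap M$, as follows. In case (ii), $\Omega'=\Omega$, and we take a ball touching $\Gamma$ at a point of $M$. In case (iii), the connected set $\Omega$ contains a point of $\partial\Omega'$, which belongs to $M$. We take $x_*\in\Omega'$ close to that point and $\varrho=\dist(x_*,M)$. Then also $B(x_*,2\varrho)\subset\Omega$.

For small $\tau$, let $x_\tau$ be the point of $B^\tau$ nearest to $x_0$, and choose $h$ by Proposition~\ref{Pmir}(ii) with $x=x_\tau$. Since $|U_h|\le C/\tau$ on $B^{\tau/2}$, Lemma~\ref{LJ} gives, for a large fixed $A$,
\begin{equation}\label{peak}
|T_nU_h(x_\tau)|\ge c_1/\tau,\qquad n=\lceil A/\tau\rceil .
\end{equation}
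Suppose, for some $\beta\in(0,1)$, that
\begin{equation}\label{contra}
\Theta_1(\delta)<(\beta\tau)^m .
\end{equation}
Then there is $z\in\Z$ with $\|z\|_\infty\le(\beta\tau)^m$ such that $Y=\delta Ph-z$ satisfies $|Y|_*\le2e^{-1/(\beta\tau)}$. The function $v=Y-\delta U_h$ is harmonic in $\Omega\setminus M$, vanishes on $\Sigma$, and satisfies $|v|_*=|Y|_*$ and $|v|\le C/\dist(\cdot,M)$.

By \eqref{P}, $|w[v]|\le Ce^{-c/(\beta\tau)}$ on a ball $B_r\supset\overline N\cup M$ with $r<r_1$. By \eqref{pair}, with $B_r$ in place of $N$, a bound of the same form holds for $\|v\|$. By \eqref{P} in a subdomain of $\Omega'$, it holds for $v$ on $B^{\varrho/2}$. Lemma~\ref{LJ} now gives
\begin{equation}\label{close}
\sup_B|T_nY-\delta T_nU_h|\le C^ne^{-c/(\beta\tau)}\le e^{-1/\tau}.
\end{equation}
Here $c$ and $C$ do not depend on $\beta$. We fix $\beta$ so small that the last inequality holds and $\beta^m\le c_1/2$.

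\emph{Case (ii).} Take $\tau=\delta^{1/(m+1)}$, so that $\delta/\tau=\tau^m$. From \eqref{peak}, \eqref{close} and $|Y|\le\delta+(\beta\tau)^m$ we get
\[
c_1\tau^m\le\tau^{m+1}+\tfrac12c_1\tau^m+e^{-1/\tau}.
\]
This is false for small $\delta$. So \eqref{contra} fails, and $\Theta_1(\delta)\ge\beta^m\delta^{m/(m+1)}$.

\emph{Case (iii).} Take $\tau=\beta'/|\log\delta|$ with $\beta'\in(0,1)$, so that $e^{-1/\tau}\le\delta$. Let $n_0=\lceil2|\log\delta|\rceil$, and let $p$ be the sum of the components of $T_nY$ of degree at most $n_0$. Since $|Y|\le1$ on $B(x_*,2\varrho)$, \eqref{hom} gives $|T_nY-p|\le C\delta$ on $B$. Together with \eqref{close} this yields
\[
|p-\delta T_nU_h|\le C\delta\qquad\text{on }B.
\]
On $B^{1/n_0}$ we have $|T_nU_h|\le Cn_0$, and hence $|p|\le C\delta n_0$. By Lemma~\ref{LB} with $L=0$, also $|p(x_\tau)|\le C\delta n_0$. Now \eqref{peak} gives $c_1/\tau\le Cn_0$, that is, $c_1\le C\beta'$ with $C$ independent of $\beta'$. This is false for a small fixed $\beta'$. So \eqref{contra} fails, and $\Theta_1(\delta)\ge c\ell(\delta)$.
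\end{proof}

\begin{remark}
In the experiments of \cite{KS}, $D=B_2$ and $r_1=1$, so $M=\overline{B_{1/2}}$. Both target obstacles lie in the strip $|x_2|\le0.3$, so this geometry is that of case (iii). With $r_1=1/2$, the circular target would have the geometry of case (i). The size of the cost does not reveal the difference, because in all three cases a minimizer satisfies $J(\varphi,g)\le C(\delta+\eta)^2$ for every $g\in\Q_\delta$.
\end{remark}

\section{Other observation regions and a robust cost}\label{S5}

The linear rate requires an observation region that separates $D$, but not a spherical one.

\begin{proposition}
Suppose that Assumption~\ref{A} holds, and let $\delta,\eta\ge0$ be small.
\begin{itemize}
\item[i.] If $D\setminus\overline\omega$ is connected, then $\err(\delta,\eta)\asymp\ell(\delta)+\ell(\eta)$.
\item[ii.] Let $\omega=D_2\setminus\overline{D_1}$ with domains $N\Subset D_1\Subset D_2\Subset D$, where $D_1$ has a real analytic boundary. There is a compact set $M\subset D_1$, depending only on $D$ and $\omega$, such that $\err(\delta,\eta)\asymp\delta+\ell(\eta)$ whenever $M\subset S$.
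\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that $\Theta(\delta P1)<t^m$ with $t$ small. Choose $z\in\Z$ such that $Y=\delta P1-z$ satisfies $|Y|\le1$ and $|Y|_*\le2e^{-1/t}$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline\omega$. By \eqref{P} in $D\setminus\overline\omega$,
\[
\|Y\|^2=-\int w[Y]\,\Delta(\chi Y)\,dx\le Ce^{-c/t}.
\]
Hence $|Y|\le Ce^{-c'/t}$ on $\partial N\cup\{x_1\}$ for any fixed $x_1\in D\setminus N$. If $|Y|\le\delta$ on $\partial N$, the maximum principle gives $|z|\le C\delta(1-P1)$ in $D\setminus N$. Then $Y(x_1)\ge\delta/2$, provided that $x_1$ was fixed close enough to $\Sigma$. In either case $\delta\le Ce^{-c'/t}$. Thus $\Theta_1(\delta)\ge c\ell(\delta)$, and Corollary~\ref{C1} applies.

(ii) Define $U_h$ by projection as in Proposition~\ref{Pmir}, with $D_1$ in place of $B_1$. It belongs to the closed subspace $\mathcal X\subset L^2(\omega)$ of harmonic functions $U$ with $w[U]=0$ in $D_1$. For $U\in\mathcal X$, the function $w[U]\in H^2(D)$ is biharmonic in $\omega$ and has zero Cauchy data on $\partial D_1$. Such a function is smooth up to an analytic boundary and continues analytically across it \cite{MoNi}. So does $U=-\Delta w[U]$.

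For large $n$, let $\mathcal X_n$ consist of those $U\in\mathcal X$ that extend harmonically to $\{\dist(\cdot,\partial D_1)<1/n\}$ and are bounded by $n$ there. These sets are closed, convex and symmetric, and they cover $\mathcal X$. By Baire's theorem one of them contains a ball about $0$. For this $n$ let $M=\{x\in D_1:\dist(x,\partial D_1)\ge1/n\}$. Then $|U_h|\le C$ in $D\setminus M$. If $M\subset S$, the choice $z=\delta(Ph-U_h)$ gives $\Theta_1(\delta)\le C\delta$, and Corollary~\ref{C1} applies again.
\end{proof}

Finally we remove the dependence on $M$. Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto the orthogonal complement of the restrictions of harmonic functions in $D$. It depends neither on the shape nor on the data.

\begin{theorem}\label{T3}
Suppose that Assumption~\ref{A} holds and that $\omega\supset D_2\setminus\overline{D_1}$ for open sets $N\Subset D_1\Subset D_2\Subset D$. Let $u_d$ satisfy \eqref{data} with small $\delta,\eta\ge0$. Then every minimizer $\varphi\in\Om$ of $\|\Pi(u_\varphi-u_d)\|$ satisfies
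\[
d_H(\Gamma(\varphi),\Gamma)\le C(\delta+\ell(\eta)).
\]
\end{theorem}

\begin{proof}
Write $g_\delta=\delta h$. The function $z=\delta(Ph-Hh)$ belongs to $\Z$, with $\|z\|_\infty\le\delta$ and $\Pi(z-\delta Ph)=0$. For small $t$ with $\alpha t^m>\delta$, Proposition~\ref{Preal}(ii) gives $\tilde\varphi$ with $\|\zeta_{\tilde\varphi}\|_\infty\le Ct^m$ and $\|\Pi(u_{\tilde\varphi}-u_d)\|\le\eta+Ce^{-c/t}$. By minimality, $v=u_\varphi-u_{\tilde\varphi}$ satisfies $\|\Pi v\|\le2\eta+Ce^{-c/t}$.

Let $\chi$ be a cut-off that is $0$ near $\overline{D_1}$ and $1$ near $D\setminus D_2$. The coefficients of the commutator $[\Delta,\chi]$ have compact support in $\omega$. For $k$ harmonic in $D$ we have
\[
\chi v=-G([\Delta,\chi]v),\qquad(\chi-1)k=-G([\Delta,\chi]k).
\]
Subtracting and using interior estimates, we find $|v|\le C\|v-k\|$ in $D\setminus D_2$. The infimum over $k$ gives $|v|\le C\|\Pi v\|$ there. By \eqref{unif} and \eqref{P} in $D\setminus\overline N$, we get $\|v\|\le C\|\Pi v\|^\gamma$. Proposition~\ref{Pstab} now yields $\|\zeta_\varphi\|_\infty\le C(t^m+\ell(\eta))$, and we let $\alpha t^m$ decrease to $\delta$.
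\end{proof}

\section{Conclusion and outlook}\label{S6}

Under Assumption~\ref{A}, the error of a global minimizer of the tracking functional was determined, up to constants, for every small perturbation of the data. For a spherical observation shell, the effect of a missing Dirichlet datum is linear, H\"older or logarithmic, and the position of the mirror set decides which. With a nominal reference shape the regret parameter has no influence on these rates, whereas the choice of $\omega$ and the projection $\Pi$ do. Worst-case measurement noise has a logarithmic effect on the tracking minimizers in every geometry.

Two questions remain open. For reference shapes that are not nominal optima we have only the upper bound of Remark~\ref{Rref}, and we do not know whether the linearized regret functional retains the linear rate. It would also be useful to identify the mirror set for non-spherical analytic observation regions.

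\end{document}
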